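# Feedback Capacity of AGN Channels Driven by ARMA Noise with Uncertain Unstable Poles: A Pole-Doubling Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available feedback capacity formulas for additive Gaussian noise (AGN) channels with unstable noise assume that the noise model is known exactly. We determine the capacity when it is not. The noise is a finite-order ARMA process with an invertible moving-average part and no poles on the unit circle. Its parameters lie in a compact set in which the unstable poles can vary freely, such as the closure of an open set. We prove that the feedback capacity is the minimum, over the set, of the known-model capacity of a *different* noise, which has the same magnitude response and *every unstable pole doubled*. The doubling persists as the set shrinks to a point, although the encoder can estimate the unstable poles with exponentially small error.

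We then determine when doubling causes a loss. If all poles are unstable and the moving-average order does not exceed the autoregressive order, the loss is positive exactly below a power threshold given by a Hankel norm. At each fixed power, it is positive for almost every ARMA$(L,L)$ model with both stable and unstable poles. It can exceed $0.34$ bit per channel use, and it can equal the whole gain due to feedback.

## I. Introduction, Main Results, and Earlier Work

### A. The Problem and the Main Results

The channel is

$$Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\,\mathbf E\sum_{t=1}^n X_t^2\le\kappa,\quad \kappa>0, \tag{1}$$

with noiseless feedback. Charalambous, Kourtellaris and Louka [1] study (1) for state space noise that may be unstable. They examine how capacity depends on knowledge of the initial state. Their input is built from the Kalman filter of the noise, so it uses the exact values of the poles.

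For unstable noise this is a strong requirement. If $V_t=\lambda V_{t-1}+W_t$ with $|\lambda|>1$, an error $\delta$ in $\lambda$ causes an error of order $\delta|\lambda|^t$ in the computed innovation. We therefore ask:

*What is the feedback capacity when the poles are known only to finite precision?*

One might expect no loss, since feedback reveals the noise and $\lambda$ can be estimated with error of order $|\lambda|^{-t}$. However, the two exponentials cancel exactly, and the remaining error can cost a fixed amount of rate.

**Main Results.** For the ARMA models of Definition I.1 we prove the following.

1) For a compact set of models that satisfies Condition (U) below, the feedback capacity is the smallest known-model capacity of the corresponding pole-doubled noises (Theorem II.1). It does not increase if both terminals know the initial state and the decoder knows the model.

2) For purely unstable noise, we find exactly the powers at which doubling lowers capacity. For noise with poles of both kinds, we show that at each fixed power it lowers capacity for almost every model (Theorem III.1).

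3) We give a model that loses more than $0.34$ bit, and a second-order autoregression that loses its entire feedback gain at high power (Section III-C). The loss never exceeds half a bit.

### B. The Noise Model and the Code Definition

Let $D$ be the unit delay. Sequences vanish for $t\le0$ unless they are called stationary or two-sided.

**Definition I.1** (ARMA noise). Fix $L\ge1$. A *model* is a pair $\theta=(a,c)$ of coprime real polynomials of degree at most $L$ such that $a(0)>0$, $c(0)=1$, $a$ has no zeros in $|z|\le1$, and $c$ has no zeros on $|z|=1$. The models form a set $\Theta\subset\mathbb R^{2L+1}$. The noise satisfies

$$c(D)V_t=a(D)W_t+S_t,\qquad t\ge1. \tag{2}$$

The $W_t$ are independent $N(0,1)$, and $S_t=0$ for $t>L$. The *initial state* $S=(S_1,\dots,S_L)$ is independent of $W$ and has a fixed, possibly degenerate, Gaussian law.

The *poles* of the noise are the reciprocals of the zeros of $c$. Write $c=bd$ with $b(0)=d(0)=1$, where $b$ has its zeros in $|z|<1$ and $d$ has its zeros in $|z|>1$. Thus $b$ carries the unstable poles. On $\Theta$, the degree $u=\deg b$ is locally constant and $b,d$ are continuous. Define

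$$H=\frac{a}{bd},\qquad H^\sharp=\frac{a\,b^*}{b^2d},\qquad b^*(z)=z^u\,b(1/z). \tag{3}$$

On the unit circle $|b^*|=|b|$, so $|H^\sharp|=|H|$. Up to sign, $H^\sharp$ is the transfer function of a model of order at most $L+u$. We call it the *pole-doubled* model.

**Definition I.2** (Codes for a set of models). Let $\mathcal U\subset\Theta$. A code has a uniform message $M$ independent of $(S,W)$, inputs $X_t=e_t(M,Y^{t-1})$, and a decoder based on $Y^n$. It does not depend on $\theta$, and it meets the power constraint for every $\theta\in\mathcal U$. A rate $R$ is achievable if there are codes with at least $e^{nR}$ messages whose error probability tends to zero uniformly on $\mathcal U$. The supremum of achievable rates is $C^{fb}(\kappa,\mathcal U)$.

Call $(a,bd)\in\mathcal U$ *free* if $b$ has simple zeros and $(a,b'd)\in\mathcal U$ for all real $b'$ of degree $u$ near $b$ with $b'(0)=1$.

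**Condition (U).** *The free models are dense in $\mathcal U$.*

This holds if $\mathcal U$ is the closure of an open subset of $\mathbb R^{2L+1}$. It also holds for the first-order autoregressions with $\lambda\in[\lambda_1,\lambda_2]$, $1<\lambda_1<\lambda_2$.

### C. The Approach

The converse rests on one fact. If $\lambda$ is an uncertain unstable pole, the encoder cannot, asymptotically, correlate $X_t$ with $\sum_{s<t}\lambda^{s-t}W_s$. This sum is approximately a rescaled score for $\lambda$, and an integration by parts shows that its conditional mean given the past noise tends to zero. The feedback filter is thereby forced to vanish at $1/\lambda$.

For achievability, the terminals estimate $b$ and filter with the *square* of the estimate. The estimation error then multiplies the exploding part of the noise only at second order.

### D. The Cover and Pombra Theorem and Related Literature

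For an arbitrary Gaussian noise with nonsingular covariance matrices, let $C_m(\kappa)$ be the maximum of $h(Y^m)-h(V^m)$ over inputs $X^m=\mathbf FV^m+Z^m$ of average power at most $\kappa$. Here $\mathbf F$ is strictly lower triangular, and $Z^m$ is Gaussian and independent of $V^m$. Cover and Pombra [2, Theorem 1] show that, for every $\epsilon>0$, there are feedback codes of average power at most $\kappa$ with $e^{C_m(\kappa)-m\epsilon}$ messages and vanishing error probability. The same holds without feedback when $\mathbf F=0$.

For a *known* model, Kim [3] gave a variational formula for stationary noise. Unstable noise is treated in [1], [4], and by Sabag, Kostina and Hassibi [5], who express capacity as a convex program. For nonwhite stationary ARMA noise, Fay and Sabag [6] and Su, Xu and Han [7] prove that the feedback-independent part of the optimal input vanishes. Su and Han [8] obtain optimal schemes of bounded order through Hermite interpolation. Our Theorem II.1(a) is Kim's formula extended to unstable noise, and our Lemma III.1 extends the optimality analysis of [3], [7], [8]. Both are tools for the main results.

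For *unknown* memoryless channels with finite alphabets, feedback capacity equals the infimum of the individual capacities; see Shrader and Permuter [9], who also treat finite-state channels. Our results show that this identity fails for unstable Gaussian noise. We know of no earlier capacity theorem for uncertain unstable poles.

Three ideas come from statistics. Explosive roots can be estimated at an exponential rate [10]. Their estimation nevertheless adds a prediction error that does not vanish [11]. Integration by parts against a smooth prior is the device behind the van Trees inequality [12].

Section II contains the coding theorem and Section III analyzes the loss. The longer proofs are in the Appendix.

## II. Characterization of Feedback Capacity for Known and Uncertain Poles

### A. Notation

Logarithms are natural. The unit circle is $\mathbb T$, and $\int$ denotes the average over $\mathbb T$. The Hardy spaces of the unit disc are $\mathcal H^p$; we use their inner–outer factorization [13]. For a real rational function $F$, put $\tilde F(z)=F(1/z)$, so that $\tilde F=\bar F$ on $\mathbb T$. The letter $K$ denotes constants that may change from line to line.

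We use two theorems of Szegő [14]. First, if $\mu$ is a finite positive even measure on $\mathbb T$ whose absolutely continuous part has density $\mu'$, then

$$\exp\int\log\mu'=\inf\Big\{\int|P|^2d\mu:\ P\text{ a real polynomial},\ P(0)=1\Big\}. \tag{4}$$

Second, the $m\times m$ Toeplitz matrices $T_m(f)$ of a positive continuous symbol satisfy $m^{-1}\log\det T_m(f)\to\int\log f$.

### B. The Variational Problem and the Coding Theorem

For a real rational $F$ without zeros or poles on $\mathbb T$, define

$$J(F,\kappa)=\sup\Big\{\frac12\int\log\frac{\Phi+|Q+F|^2}{|F|^2}:\ Q\in z\mathcal H^2,\ \Phi\ge0,\ \int(\Phi+|Q|^2)\le\kappa\Big\}. \tag{5}$$

Here $Q$ has real coefficients and $\Phi$ is even. We write $\Phi_Y=\Phi+|Q+F|^2$.

The map $Q\mapsto Qb/b^*$ is an isometry of $z\mathcal H^2$ onto $zb\mathcal H^2$, and $|Q+H^\sharp|=|Qb/b^*+H|$. Therefore

$$J(H^\sharp,\kappa)\ \text{ is the value of (5) for }F=H\text{ under the extra constraint }Q\in zb\mathcal H^2. \tag{6}$$

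In particular $J(H^\sharp,\kappa)\le J(H,\kappa)$.

**Lemma II.1** (Properties of $J$). *The supremum in (5) is attained. The function $J$ is concave and strictly increasing in $\kappa$. It is jointly continuous in $\kappa>0$ and in $F$, for the supremum norm on $\mathbb T$.*

*Proof.* See Appendix A. ∎

**Theorem II.1** (Feedback capacity).

*(a) For every $\theta\in\Theta$, $\ C^{fb}(\kappa,\{\theta\})=J(H_\theta,\kappa)$.*

*(b) If $\mathcal U\subset\Theta$ is nonempty, compact and satisfies Condition (U), then*

$$C^{fb}(\kappa,\mathcal U)=\min_{\theta\in\mathcal U}J(H^\sharp_\theta,\kappa). \tag{7}$$

*The inequality "$\ge$" holds without (U). The inequality "$\le$" holds even if both terminals know $S$ and the decoder knows $\theta$.*

*Proof.* See Appendix C for the converse and Appendix F for achievability. They use the lemmas of the next two subsections. ∎

By Lemma II.1, if sets as in (b) shrink to a model $\theta$, their capacities tend to $J(H_\theta^\sharp,\kappa)$. We call $J(H_\theta,\kappa)-J(H_\theta^\sharp,\kappa)$ the *loss* of $\theta$.

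### C. The Correlations Available to the Encoder

Allow $\theta$ to be random and independent of $(M,S,W)$. Let each $X_t$ be a function of $(M,S,V^{t-1})$, and let the average power be at most $\kappa$. On $\mathbb T$ put $\hat X=\sum_{t\le n}X_tz^t$, $\hat W=\sum_{t\le n}W_tz^t$, and

$$Q_n=\frac1n\mathbf E\big[\hat X\,\overline{\hat W}\big]=\frac1n\sum_{s<t\le n}\mathbf E[X_tW_s]\,z^{t-s},\qquad \Phi_n=\frac1n\mathbf E|\hat X|^2-|Q_n|^2. \tag{8}$$

Since $\mathbf E|\hat W|^2=n$, the Cauchy–Schwarz inequality gives $\Phi_n\ge0$. Hence $(\Phi_n,Q_n)$ is feasible in (5), whether or not the encoder is linear. For nonrandom $F$,

$$\tfrac1n\mathbf E|\hat X+F\hat W|^2=\Phi_n+|Q_n+F|^2. \tag{9}$$

Now let $\theta^0$ have simple unstable poles, and let $\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. Define a prior as follows. Keep $a$ and $d$ fixed. Move each unstable pole $\lambda^0$ with $\operatorname{Im}\lambda^0\ge0$ independently to $\lambda^0+\delta_n\zeta$, and move conjugate poles accordingly. The variable $\zeta$ has density $\psi^2$ for a fixed smooth compactly supported $\psi$, on $\mathbb R$ if $\lambda^0$ is real and on $\mathbb C$ otherwise.

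**Lemma II.2** (Forced zeros). *Under this prior, for any sequence of such inputs, $Q_n(1/\lambda^0)\to0$ for every unstable pole $\lambda^0$ of $\theta^0$.*

*Proof.* See Appendix B. ∎

### D. Reduction to a Reference Noise

Put $G=b(D)V=d(D)^{-1}(a(D)W+S)$. Let $\bar G$ be the stationary process obtained by passing two-sided white noise through $a/d$. For $k\in\{1,2\}$, put $N=b(D)^{k-1}\bar G$, which is stationary with spectrum $|b^kH|^2$. The *reference noise* $V^{(k)}$ is defined by

$$b(D)^kV^{(k)}_t=N_t\quad(t\ge1),\qquad V^{(k)}_t=0\quad(t\le0).$$

**Lemma II.3** (Codes for the reference noise). *Let $\epsilon>0$. Let $0<R<J(H,\kappa)$ if $k=1$, and $0<R<J(H^\sharp,\kappa)$ if $k=2$. For all large $m$ there is a feedback code of length $m$ for the noise $V^{(k)}$, with bounded inputs and at least $e^{mR}$ messages, in which every message has error probability below $\epsilon$ and expected energy below $m\kappa$.*

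*Proof.* See Appendix D. ∎

Fix a compact $\mathcal U$ and a time $\tau\ge 2L$. Consider the real polynomials $p$ with $p(0)=1$, degree at most $L$, and Euclidean coefficient norm at most $\max_{\mathcal U}\|b\|$, such that

$$|p(D)V_t|\le\tau\qquad\text{for }\tau-L<t\le\tau. \tag{10}$$

Let $\hat b_\tau$ be the one of least degree and, among those, of least norm. Put $\hat b_\tau=1$ if there is none.

For a polynomial $p$ with $p(0)=1$ and degree at most $2L$, let $V^p$ agree with $V$ up to time $\tau$ and continue by the recursion $p(D)V^p_t=0$. Define the residual

$$\mathbf r_\tau(p)=(V_{\tau+i}-V^p_{\tau+i})_{i=1}^m.$$

Both $\hat b_\tau$ and the continuation use only the samples $V_{\tau-2L+1},\dots,V_\tau$.

**Lemma II.4** (Estimation and reduction). *The following hold uniformly in $\theta\in\mathcal U$.*

*(a) For some $\rho>1$, $\ \mathbf P\{\|\hat b_\tau-b\|\le\rho^{-\tau}\}\to1$.*

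*(b) There are estimators $\hat\theta(V^T)$ that converge to $\theta$ in probability as $T\to\infty$.*

*(c) Fix $T$ and $m$. As $\tau\to\infty$, the law of $(V^T,\mathbf r_\tau(\hat b_\tau^2))$ converges in total variation to the product of the laws of $V^T$ and $(V^{(2)}_i)_{i\le m}$. The same holds with $\mathbf r_\tau(b)$ and $V^{(1)}$.*

*Proof.* See Appendix E. ∎

## III. Analysis of the Capacity Loss

### A. Structure of the Optimal Input

Call $F$ *anticausal* if all its poles on the Riemann sphere lie in $|z|<1$. Then $F=\sum_{j\ge0}f_jz^{-j}$ on $\mathbb T$. We call the noise *purely unstable* if $u\ge1$ and $H$ is anticausal, that is, $d=1$ and $\deg a\le u$. In that case $H^\sharp$ is anticausal too.

**Lemma III.1** (Optimal pairs). *Let $F$ have degree $r$, and let $(\Phi,Q)$ be optimal in (5). For some $\nu>0$, one of the following holds.*

*(i) $F$ is anticausal and $\Phi_Y=\nu$ almost everywhere.*

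*(ii) $\Phi=0$ and $\tilde Q=\alpha/\beta\ne0$, where $\alpha,\beta$ are coprime real polynomials, $\beta$ is monic, and $\deg\alpha<\deg\beta\le r$. The zeros of $\beta$ are the zeros of $Q+F$ in $|z|<1$, with multiplicity, and*

$$F\equiv\nu\beta/\alpha-Q\pmod{\beta^2}. \tag{11}$$

*Proof.* See Appendix G. ∎

For anticausal $F$, let $\gamma(F)$ be the operator norm of the Hankel matrix $(f_{i+j})_{i,j\ge0}$, and put

$$\kappa_*(F)=\gamma(F)^2-\|F\|_2^2.$$

Nehari's theorem [15] states that $\gamma(F)=\min_{Q\in z\mathcal H^\infty}\|Q+F\|_\infty$. By symmetrization, the minimizer can be taken real.

Let $J^0(F,\kappa)$ be the water-filling value, which is (5) restricted to $Q=0$. The proof of Theorem II.1(a), with $Q=0$ throughout, shows that $J^0(H,\kappa)$ is the known-model capacity without feedback. Clearly $J^0(H^\sharp,\kappa)=J^0(H,\kappa)$.

**Proposition III.1** (Two thresholds).

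*(a) If $F$ is anticausal, then*

$$J(F,\kappa)\le\tfrac12\log(\kappa+\|F\|_2^2)-\int\log|F|, \tag{12}$$

*with equality if and only if $\kappa\ge\kappa_*(F)$.*

*(b) $J(F,\kappa)=J^0(F,\kappa)$ if and only if $F$ is anticausal and $\kappa\ge\|F\|_\infty^2-\|F\|_2^2$.*

*Proof.* (a) Since $Q$ and $F$ are orthogonal, $\int\Phi_Y\le\kappa+\|F\|_2^2$. Jensen's inequality gives (12). The supremum is attained, so equality holds exactly when $\Phi_Y\equiv\kappa+\|F\|_2^2$ is feasible. This means that $|Q+F|^2\le\kappa+\|F\|_2^2$ for some $Q$, and Nehari's theorem applies.

(b) If $J=J^0$, then a pair with $Q=0$ is optimal, so case (i) of Lemma III.1 holds. Hence $F$ is anticausal and $|F|^2\le\Phi_Y=\kappa+\|F\|_2^2$. Conversely, under these conditions water-filling attains (12). ∎

### B. Conditions for a Positive Loss

**Theorem III.1** (Strict loss).

*(a) For purely unstable noise, $J(H^\sharp,\kappa)<J(H,\kappa)$ if and only if $\kappa<\kappa_*(H^\sharp)$. This threshold is positive unless $|H|$ is constant on $\mathbb T$.*

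*(b) Fix $L\ge2$ and $\kappa>0$. Then $J(H_\theta^\sharp,\kappa)<J(H_\theta,\kappa)$ for Lebesgue-almost every $\theta\in\Theta$ that has both stable and unstable poles.*

*Proof.* (a) The right side of (12) is the same for $H$ and $H^\sharp$. If $\kappa\ge\kappa_*(H^\sharp)$, then $J(H^\sharp,\kappa)$ attains it, so there is no loss.

Conversely, suppose there is no loss. By (6), some optimal pair for $H$ has $Q\in zb\mathcal H^2$, so $Q$ has at least $u+1$ zeros. Since $H$ has degree $u$, case (ii) of Lemma III.1 would make $Q$ a nonzero rational function of degree at most $u$. This is impossible, so $\Phi_Y$ is constant. Both capacities therefore equal the right side of (12), and $\kappa\ge\kappa_*(H^\sharp)$.

Finally, a Nehari minimizer $Q$ satisfies $\gamma(H^\sharp)^2\ge\|H\|_2^2+\|Q\|_2^2$. Thus $\kappa_*(H^\sharp)\ge0$, and equality forces $Q=0$ and $\|H\|_\infty=\|H\|_2$.

(b) See Appendix H. ∎

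**Remark III.1** (Size of the loss). Since $|Q+H|^2\le2|Q|^2+2|H|^2$, we have the half-bit bound $J\le J^0+\frac12\log2$ of [2]. Also $J(H^\sharp,\kappa)\ge J^0(H,\kappa)$. The loss is therefore at most the feedback gain, and at most half a bit.

### C. Application Examples

**Example III.1** (First-order autoregression). Let $H=1/(1-\lambda z)$ with $\lambda>1$. Put $x=1/\lambda$ and $s=\sqrt{1-x^2}$. The functions

$$\varphi_0=1,\qquad \varphi_1=\frac{sz}{1-xz},\qquad \varphi_2=\varphi_1\,\frac{z-x}{1-xz}$$

are orthonormal, and $\tilde H^\sharp=-(x/s)\varphi_2$. Their span contains the range of the Hankel operator. Its matrix in this basis is

$$\big(\langle\varphi_i\varphi_j,\tilde H^\sharp\rangle\big)=-\frac{x}{s^2}\begin{pmatrix}0&0&s\\0&1&x\\s&x&0\end{pmatrix}.$$

The matrix in parentheses has characteristic polynomial $(y-1)^2(y+1)-x^2$, with two roots in $(-1,1)$ and one root $y>1$. The loss is therefore positive exactly when

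$$\kappa<\frac{\lambda^2y^2}{(\lambda^2-1)^2}-\frac1{\lambda^2-1},\qquad\text{where }(y-1)^2(y+1)=\lambda^{-2},\ y>1.$$

For $\lambda=2$ the threshold is about $0.450$. Above the threshold, both capacities equal $\frac12\log\big(\lambda^2\kappa+\lambda^2/(\lambda^2-1)\big)$. This expression was obtained in [4] for a known pole.

**Example III.2** (The whole feedback gain is lost). Let $V_t=\frac52V_{t-1}-V_{t-2}+W_t$, with poles $2$ and $\frac12$. Then $H$ is not anticausal, so with a known model feedback increases capacity at every power. However, $H^\sharp=-2/(1-2z)^2$ is anticausal, with $\|H^\sharp\|_\infty^2=4$ and $\|H^\sharp\|_2^2=20/27$. By Proposition III.1(b),

$$J(H^\sharp,\kappa)=J^0(H,\kappa)=\tfrac12\log\big(4\kappa+\tfrac{80}{27}\big)<J(H,\kappa)\qquad\text{for }\kappa\ge\tfrac{88}{27}.$$

**Example III.3** (A loss above $0.34$ bit). Take $\kappa=2$ and

$$H=(1+qz^2)\frac{\lambda-z}{1-\lambda z},\qquad 0<q<1<\lambda.$$

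As $\lambda\to\infty$, $H\to-(z^{-1}+qz)$ and $H^\sharp\to-(z^{-2}+q)$ uniformly on $\mathbb T$. By (12), $J(z^{-2}+q,2)\le\frac12\log(3+q^2)$, which is less than one bit.

The substitution $(\Phi,Q)\mapsto(\Phi(z^2),Q(z^2)/z)$ shows that $J(z^{-1}+qz,2)\ge J(1+qz,2)$. By Kim [16], the last value is $-\log x$, where $x\in(0,1)$ solves $2x^2=(1-x^2)(1-qx)^2$. For $q$ near $1$ we have $x<0.395$, so this value exceeds $1.34$ bits. By Lemma II.1, the loss exceeds $0.34$ bit for such $q$ and all large $\lambda$.

## IV. Conclusion

For the ARMA models considered here, knowledge of the initial state does not affect feedback capacity, but knowledge of the unstable poles does. Under Condition (U), each unstable pole counts twice, however small the uncertainty. Existing methods for computing capacity, such as [5], should then be applied to the pole-doubled model. Poles on the unit circle, noninvertible moving averages, and uncertainty sets that violate (U) are not settled here.

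## V. Appendix

### A. Proof of Lemma II.1

Use the variables $Q$ and $\Phi_X=\Phi+|Q|^2$. The constraint $\Phi_X\ge|Q|^2$ is convex, and $\Phi_Y=\Phi_X+2\operatorname{Re}(Q\bar F)+|F|^2$ is affine. Hence $J$ is concave in $\kappa$. It is finite by Jensen's inequality, and so it is continuous for $\kappa>0$.

Along a subsequence of a maximizing sequence, $Q_j\to Q$ weakly in $L^2$, and $\Phi_{X,j}$ converges weak-$*$ to a measure $\mu$ of mass at most $\kappa$. For continuous $f\ge0$,

$$\int f|Q|^2\le\liminf_j\int f|Q_j|^2\le\int f\,d\mu.$$

Thus $\mu'\ge|Q|^2$. By (4), the functional $\mu\mapsto\int\log\mu'$ is weak-$*$ upper semicontinuous. Applying this to the output measures shows that $(\Phi_X,Q)=(\mu',Q)$ is optimal. Adding a constant to an optimal $\Phi$ gives strict monotonicity.

For complex $x,e$ with $|e|\le\eta$,

$$|x+e|^2\le(1+\eta)(|x|^2+\eta). \tag{13}$$

So $\|F-F'\|_\infty\le\eta$ implies

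$$J(F',\kappa)\le J(F,\kappa+\eta)+\tfrac12\log(1+\eta)+\int\log|F/F'|.$$

This inequality, and the one with $F$ and $F'$ exchanged, give joint continuity. ∎

### B. Proof of Lemma II.2

Since $Q_n$ is real, we may assume $\operatorname{Im}\lambda^0\ge0$. Let $\lambda$ be the corresponding random pole. For large $n$ we have $|\lambda|\ge\rho$ for a fixed $\rho>1$. In this proof, norms are those of random variables, and constants do not depend on $n$ or $t$.

Put $\Xi_t=\sum_{s<t}\lambda^{s-t}W_s$. Then $\|\Xi_t\|_2\le K$, and replacing $\lambda$ by $\lambda^0$ changes $\Xi_t$ by $O(\delta_n)$ in $L^2$. The message is independent of $(\theta,S,W)$, so (8) and the Cauchy–Schwarz inequality give

$$|Q_n(1/\lambda^0)|\le\sqrt\kappa\,\Big(\frac1n\sum_{t\le n}\big\|\mathbf E[\Xi_t\mid S,V^{t-1}]\big\|_2^2\Big)^{1/2}+O(\delta_n). \tag{14}$$

*Step 1: integration by parts.* Hold $(S,V^{t-1})$ fixed and regard $W=a(D)^{-1}(c(D)V-S)$ as a function of the poles. Given $S$, the joint density of the poles and $V^{t-1}$ is a constant times $\pi\exp(-\frac12\sum_{s<t}W_s^2)$, where $\pi$ is the prior density.

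Let $\partial=\partial/\partial\lambda$, taken as the Wirtinger derivative if $\lambda^0$ is not real. Then $\partial W_s=-U_{s-1}$, where

$$U=a(D)^{-1}\frac{c(D)}{1-\lambda D}V,\qquad U_s=\lambda U_{s-1}+W_s+S'_s,\qquad S'=a(D)^{-1}S.$$

The prior is smooth and compactly supported. Hence, for any function $w$ of the poles and $V^{t-1}$ that is smooth in the poles,

$$\mathbf E\Big[\,w\sum_{s<t}W_sU_{s-1}+\partial w+w\,\partial\log\pi\ \Big|\ S,V^{t-1}\Big]=0. \tag{15}$$

*Step 2: choice of $w$.* Fix $\tau$. For $t>\tau$ take

$$w=\lambda^{\tau+1-t}g(U_\tau),\qquad g(x)=\frac{\bar x}{1+|x|^2}.$$

The function $g$ and its first derivatives are bounded. The variable $U_\tau$ is a linear form in $V^\tau$ with coefficients smooth in the poles. Also $\|\partial\log\pi\|_2\le K/\delta_n$. Therefore

$$\|\partial w+w\,\partial\log\pi\|_2\le K_\tau(t+\delta_n^{-1})\rho^{-t}.$$

*Step 3: comparison with $\Xi_t$.* We have

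$$\Xi_t-w\sum_{s<t}W_sU_{s-1}=\sum_{s<t}\lambda^{s-t}W_s\big[1-g(U_\tau)\lambda^{\tau+1-s}U_{s-1}\big].$$

The terms with $s\le\tau$ have total norm at most $K_\tau\rho^{-t}$. For $s>\tau$,

$$\lambda^{\tau+1-s}U_{s-1}=U_\tau+\Gamma_s,\qquad \Gamma_s=\sum_{\tau<j<s}\lambda^{\tau-j}(W_j+S'_j),\qquad\|\Gamma_s\|_4\le K.$$

The bracket is then independent of $W_s$, and its modulus is at most $(1+|\Gamma_s|)(1+|U_\tau|^2)^{-1/2}$. So the terms with $s>\tau$ have total norm at most $K\epsilon_\tau$, where $\epsilon_\tau$ is the supremum over large $n$ of $\|(1+|U_\tau|^2)^{-1/2}\|_4$.

Given the poles, $U_\tau$ is $\lambda^{\tau-1}W_1$ plus an independent variable. Hence $\mathbf P\{|U_\tau|\le y\}\le y\rho^{1-\tau}$ for all $y>0$, and $\epsilon_\tau\to0$ as $\tau\to\infty$.

Combining these bounds with (15) gives

$$\big\|\mathbf E[\Xi_t\mid S,V^{t-1}]\big\|_2\le K\epsilon_\tau+K_\tau(t+\delta_n^{-1})\rho^{-t}.$$

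The last term is $o(1)$ for all but $o(n)$ values of $t\le n$. For the remaining values use $\|\Xi_t\|_2\le K$. In (14), let $n\to\infty$ and then $\tau\to\infty$. ∎

### C. Proof of Theorem II.1: Converse

First fix $\theta$, and let both terminals know $S$. Put

$$Y'=a(D)^{-1}(c(D)Y-S)=H^{-1}(D)X+W.$$

The variables $M,S,Y'_1,\dots,Y'_{t-1}$ determine $X^t$ and are independent of $W_t$. Thus

$$I(M;Y^n\mid S)\le h(Y'_1,\dots,Y'_n)-\tfrac n2\log2\pi e.$$

Filtering $Y'$ by a real polynomial $P$ with $P(0)=1$ preserves this entropy. Since $1/H$ is analytic on the closed disc, the filtered samples are Taylor coefficients of $P\,(\hat X/H+\hat W)$. The Gaussian maximum-entropy bound and Parseval's identity give

$$\frac1nI(M;Y^n\mid S)\le\frac12\log\int|P|^2\,\frac{\mathbf E_\theta|\hat X+H\hat W|^2}{n|H|^2}.$$

Taking the infimum over $P$ by (4),

$$\frac1nI(M;Y^n\mid S)\le\frac12\int\log\frac{\mathbf E_\theta|\hat X+H\hat W|^2}{n|H|^2}. \tag{16}$$

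By (9), this is at most $J(H,\kappa)$. Fano's inequality proves the converse in (a).

For (b), let $\theta^0\in\mathcal U$ be free, with transfer function $H_0$ and unstable factor $b_0$. Use the prior of Lemma II.2, which is supported in $\mathcal U$ for large $n$. On its support, $\|H_\theta-H_0\|_\infty\le\eta_n$ with $\eta_n\to0$. In (16), replace $H_\theta$ by $H_0$ using (9) and (13), and then average over $\theta$ by Jensen's inequality. This gives

$$\frac1nI(M;Y^n\mid S,\theta)\le\frac12\int\log\frac{\Phi_n+\eta_n+|Q_n+H_0|^2}{|H_0|^2}+o(1), \tag{17}$$

where $(\Phi_n,Q_n)$ is computed under the prior.

Let $\chi_n$ be the polynomial of degree at most $u$ that agrees with $Q_n$ at the $u+1$ distinct zeros of $zb_0$. It is real, and $\|\chi_n\|_\infty\to0$ by Lemma II.2. Moreover $Q_n-\chi_n\in zb_0\mathcal H^2$. Replace $Q_n$ by $Q_n-\chi_n$ in (17), using (13) again. By (6), the right side is at most $J(H_0^\sharp,\kappa+o(1))+o(1)$.

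Fano's inequality now gives $R\le J(H_0^\sharp,\kappa)$ for every achievable $R$, even if the decoder knows $\theta$. Condition (U) and Lemma II.1 extend this bound from the free models to all of $\mathcal U$. ∎

### D. Proof of Lemma II.3

By Lemma II.1 and (6), some pair $(\Phi,Q)$ with $Q\in zb^{k-1}\mathcal H^2$ has power below $\kappa$ and value above $R$ in (5) for $F=H$. Add a small constant to $\Phi$. As long as $\Phi$ stays bounded below, the value is continuous under $L^1$ changes of $\Phi$ and $L^2$ changes of $Q$.

We may therefore take $\Phi$ to be a positive trigonometric polynomial. Since $b^kH=b^{k-1}a/d$ and $a/d$ is invertible in $\mathcal H^\infty$, we may also take $Q=Pb^kH$ for a real polynomial $P$ with $P(0)=0$.

Let $\mathbf B$ and $\mathbf P$ be the $m\times m$ lower triangular Toeplitz matrices of $b^k$ and $P$. The noise vector is $\mathbf B^{-1}N^m$. Use the input $X^m=Z^m+\mathbf PN^m$, where $Z$ is an independent stationary Gaussian process with spectrum $\Phi$. This input has the Cover–Pombra form, and its power tends to $\int(\Phi+|Q|^2)<\kappa$. The covariance of $\mathbf BY^m$ is

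$$\Sigma_m=\mathbf B\,T_m(\Phi)\,\mathbf B^{\top}+(I+\mathbf{BP})\,T_m(|b^kH|^2)\,(I+\mathbf{BP})^{\top}.$$

Every vector satisfies $x=(I+\mathbf{BP})^{\top}x-\mathbf P^{\top}\mathbf B^{\top}x$, and both Toeplitz matrices are uniformly positive definite. So the eigenvalues of $\Sigma_m$ are bounded away from zero, uniformly in $m$. They are also uniformly bounded above.

Outside a bounded number of initial rows and columns, $\Sigma_m$ is Toeplitz with symbol $|b|^{2k}(\Phi+|Q+H|^2)$. By the eigenvalue bounds, those rows and columns contribute $O(1)$ to $\log\det\Sigma_m$. Since $\det\mathbf B=1$, Szegő's limit theorem shows that the normalized Cover–Pombra objective converges to the value of $(\Phi,Q)$.

By [2], there are codes of a rate above $R$, with average power at most some $\kappa'<\kappa$ and vanishing error probability. By Markov's inequality, a fraction at least $1-\kappa'/\kappa-o(1)$ of the messages have expected energy below $m\kappa$ and error probability below $\epsilon/2$. Keep only these messages.

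Finally, let the encoder fall silent as soon as an input would exceed a fixed level in modulus. This does not increase the energy. If the level is high enough, it adds less than $\epsilon/2$ to each error probability. ∎

### E. Proof of Lemma II.4

All estimates below are uniform on $\mathcal U$. By compactness, $\sup_t\mathbf EG_t^2\le K$.

(a) With probability tending to one, $b$ satisfies (10). On this event $\deg\hat b_\tau\le u$, which settles the case $u=0$. Otherwise write $\Delta=\hat b_\tau-b=\sum_{i=1}^u\Delta_iz^i$. Its coefficients are bounded, and

$$|\Delta(D)V_t|\le2\tau\qquad\text{for }\tau-u<t\le\tau. \tag{18}$$

The vector $\mathbf V_t=(V_t,\dots,V_{t-u+1})^{\top}$ satisfies $\mathbf V_t=A\mathbf V_{t-1}+\mathbf eG_t$. Here $\mathbf e$ is the first unit vector, and $A$ is the companion matrix whose eigenvalues are the unstable poles. For some $\rho>1$ we have $\|A^{-t}\|\le K\rho^{-2t}$. Hence

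$$\mathbf V_t=A^t\xi+O_{L^2}(1),\qquad\xi=\sum_{s\ge1}A^{-s}\mathbf e\,G_s.$$

Put $\mathcal K=[\xi,A\xi,\dots,A^{u-1}\xi]$. Then (18) gives

$$(\Delta_1,\dots,\Delta_u)\,A^{\tau-u}\mathcal K=O_P(\tau).$$

The pair $(A,\mathbf e)$ is controllable. So for $x\ne0$, the sequence $(x^{\top}A^{-s}\mathbf e)_{s\ge1}$ is a nonzero element of $\ell^2$. The filter $a/d$ is invertible on $\ell^2$, so $x^{\top}\xi$ has positive variance. Thus the Gaussian vector $\xi$ has a density.

The polynomial $\xi\mapsto\det\mathcal K$ is nonzero at $\xi=\mathbf e$, so $\mathcal K$ is almost surely invertible. Since $\xi$ is continuous in $\theta$ in $L^2$, compactness gives $\mathcal K^{-1}=O_P(1)$ uniformly. Therefore $\Delta=O_P(\tau\rho^{-2\tau})$, which proves (a).

(b) Since $\mathbf EV_t^2\le K^t$, part (a) implies

$$\max_{t\le\sqrt T}|\hat b_T(D)V_t-G_t|\to0\quad\text{in probability}.$$

The process $G$ is a Gaussian ARMA process with uniformly stable poles. So each empirical autocovariance of $(\hat b_T(D)V_t)_{t\le\sqrt T}$ converges in probability to the corresponding autocovariance of $\bar G$.

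These autocovariances determine $|a/d|^2$. By spectral factorization and coprimality, they determine $a$ and $d$. The map from $\theta$ to $b$ and the autocovariance sequence is thus continuous and injective on the compact set $\mathcal U$. Its inverse is uniformly continuous for a product metric, so a minimum-distance estimator is uniformly consistent.

(c) The residual $\mathbf r_\tau(p)$ is obtained from $(p(D)V_{\tau+i})_{i\le m}$ by applying the inverse of the unit lower triangular Toeplitz matrix of $p$. On the event used in (a),

$$\hat b_\tau(D)^2V=b(D)G+2\Delta(D)G+\Delta(D)\big[\Delta(D)V\big].$$

The sequence $\Delta(D)V$ satisfies $b(D)[\Delta(D)V]=\Delta(D)G$. With the initial values (18), it is $O_P(\tau)$ for $\tau-u<t\le\tau+m$. By (a),

$$\hat b_\tau(D)^2V_t-b(D)G_t=O_P(\tau\rho^{-\tau})\qquad\text{for }\tau<t\le\tau+m.$$

Construct $\bar G$ from a two-sided white noise that equals $W_t$ for $t>T$ and consists of new independent variables for $t\le T$. Then $\bar G$ is independent of $V^T$, and $G_t-\bar G_t\to0$ in $L^2$. Let $\mathbf r'$ be obtained from $(b(D)\bar G_{\tau+i})_{i\le m}$ by applying the inverse Toeplitz matrix of $b^2$. It has the law of $(V^{(2)}_i)_{i\le m}$ and is independent of $V^T$. Moreover $\mathbf r_\tau(\hat b_\tau^2)-\mathbf r'\to0$ in probability.

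Now condition on $S$ and on all white noise variables up to time $\tau$. Each of the two vectors is then a constant plus $\mathbf H\,(W_{\tau+1},\dots,W_{\tau+m})^{\top}$, where $\mathbf H$ is the triangular Toeplitz matrix of the Taylor coefficients of $H$ at $0$. The inverse of $\mathbf H$ is uniformly bounded, and the difference of the two constants tends to zero in probability. So the conditional total variation distance tends to zero in mean. This proves the first assertion.

The second follows in the same way, because $b(D)V=G$ exactly. ∎

### F. Proof of Theorem II.1: Achievability

Let $0<R<\min_{\mathcal U}J(H^\sharp_\theta,\kappa)$, and let $\epsilon>0$ be small.

*Step 1: finitely many inner codes.* For each model in $\mathcal U$, take a code from Lemma II.3 with $k=2$ and length at least $1/\epsilon$. For each message, the error indicator and the energy are bounded measurable functions of the noise vector. The law of that vector is continuous in $\theta$ in total variation. So the code keeps its two strict inequalities on a compact neighborhood of the model in $\mathcal U$.

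Cover $\mathcal U$ by the relative interiors of finitely many such neighborhoods $O_j$, and let $m_j$ be the code lengths. There is $\kappa'<\kappa$ such that, on $O_j$, every message of code $j$ has expected energy at most $m_j\kappa'$. Let $x_{\max}$ bound the inputs of all these codes.

*Step 2: training.* Choose $0<\epsilon'\le\epsilon$ with $\kappa'+\epsilon'x_{\max}^2<\kappa$. By Lemma II.4(b) and the Lebesgue number lemma, there are a fixed $T$ and a rule $\hat\jmath(V^T)$ such that $\mathbf P_\theta\{\theta\notin O_{\hat\jmath}\}\le\epsilon'$ on $\mathcal U$. The encoder first sends $T$ zeros, after which both terminals know $\hat\jmath$.

*Step 3: frames.* On the event $\hat\jmath=j$, divide the remaining time into $n_j$ frames, and send zeros in any leftover time. A frame consists of $2L$ zeros, ending at some time $\tau$, followed by one use of code $j$.

During the zeros $Y=V$, so both terminals can compute $\hat b_\tau$ and the continuation $V^p$ for $p=\hat b_\tau^2$. They subtract this continuation from the next $m_j$ outputs. The inner code therefore sees the additive noise $\mathbf r_\tau(\hat b_\tau^2)$.

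Apply Lemma II.4(c) on each event $\{\hat\jmath=j\}$. Uniformly in $\theta$ and in the inner messages, the average power is at most $\kappa'+\epsilon'x_{\max}^2+o(1)$, which is below $\kappa$ for large $n$. The expected fraction of wrongly decoded frames is at most $2\epsilon+o(1)$. For large $n$, this fraction exceeds $\sqrt\epsilon$ with probability at most $3\sqrt\epsilon$.

*Step 4: outer code.* Let $q_j\ge e^{m_jR}$ be the size of code $j$. The greedy (Gilbert) construction gives at least $2^{-n_j}q_j^{(1-2\sqrt\epsilon)n_j}$ words of length $n_j$ at mutual Hamming distance above $2\sqrt\epsilon\,n_j$. Map the message to such a word. Whatever the value of $j$, this supports every rate below

$$\frac{(1-2\sqrt\epsilon)R-\epsilon\log2}{1+2L\epsilon},$$

with error probability at most $3\sqrt\epsilon$ for all large $n$. Letting $\epsilon$ decrease slowly with $n$ proves "$\ge$" in (7).

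For part (a), omit the training and use $k=1$ and $p=b$. ∎

### G. Proof of Lemma III.1

By Lemma II.1, an optimal pair uses the full power, and $2J(F,\cdot)$ has a positive supergradient $1/\nu$ at $\kappa$. The pair therefore maximizes

$$\int\log\Phi_Y-\nu^{-1}\int(\Phi+|Q|^2)$$

without a power constraint. Put $\Psi=Q+F$. Pointwise maximization over $\Phi$ gives $\Phi_Y=\max(\nu,|\Psi|^2)$.

Since $\Phi_Y\ge\nu$, we may differentiate with respect to $Q$ in the directions $z^j$, $j\ge1$. The resulting integrals are real by symmetry, and they vanish. Hence

$$g:=\nu\bar\Psi/\Phi_Y-\bar Q\in\mathcal H^2,\qquad \tilde F-g=\bar\Psi\,(1-\nu/\Phi_Y)\ \text{ on }\mathbb T. \tag{19}$$

Let $\omega_1$ and $\omega_2$ be the monic polynomials whose zeros are the poles of $F$ and of $\tilde F$ in $|z|<1$. Then $\omega=\omega_1\omega_2$ has degree $r$. The functions $\phi_1=\omega_1\Psi$ and $\phi_2=\omega_2(\tilde F-g)$ lie in $\mathcal H^2$.

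If $\phi_2\equiv0$, then $\tilde F=g\in\mathcal H^2$, so $F$ is anticausal. By (19), $\Phi_Y=\nu$ wherever $\Psi\ne0$. The formula for $\Phi_Y$ gives the same value where $\Psi=0$. This is case (i).

Otherwise $\phi_2\ne0$ almost everywhere on $\mathbb T$. Then (19) gives $\Phi_Y=|\Psi|^2>\nu$, so $\Phi=0$ and $g=\nu/\Psi-\bar Q$. The $\mathcal H^1$ function $\Pi=z^r\tilde\omega\,\phi_1\phi_2$ satisfies

$$z^{-r}\Pi=|\omega|^2(|\Psi|^2-\nu)\qquad\text{on }\mathbb T.$$

The right side is real and has no Fourier coefficients below index $-r$, hence none above $r$. So $\Pi$ is a nonzero polynomial with $z^{2r}\tilde\Pi=\Pi$. It has at most $r$ zeros in $|z|<1$.

The inner factor of $\phi_1$ divides that of $\Pi$, so it is a finite Blaschke product of degree at most $r$. Let $\beta$ be the monic polynomial with the same zeros. These are the zeros of $\Psi$ in the disc, and $\beta$ is real.

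Since $|\phi_1|$ is bounded below on $\mathbb T$, its outer factor has a reciprocal in $\mathcal H^\infty$. Thus $\beta/\Psi\in\mathcal H^\infty$, and

$$\alpha:=\beta\bar Q=\nu\beta/\Psi-\beta g\in\mathcal H^2.$$

Because $Q\in z\mathcal H^2$, the function $\alpha$ has no Fourier coefficients of index $\deg\beta$ or higher. So it is a polynomial of degree below $\deg\beta$. It is nonzero because $\|Q\|_2^2=\kappa$.

The identity $\nu/\Psi-\alpha/\beta=g$ now holds in the disc. The poles on the left must cancel, so $\alpha$ and $\beta$ are coprime. Multiplying by $\Psi\beta/\alpha$ gives $\nu\beta/\alpha-\Psi=g\Psi\beta/\alpha$, which is (11). ∎

### H. Proof of Theorem III.1(b)

Discard the null set where $\deg c<L$. Fix $u$ with $1\le u\le L-1$. Then $\deg d=L-u\ge1$, and $H$ has degree $L$ and is not anticausal.

Suppose that $(\theta,\kappa)$ has no loss. By (6), some optimal pair for $H$ has $Q\in zb\mathcal H^2$. It falls under case (ii) of Lemma III.1, with $\ell=\deg\beta\le L$.

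For fixed $u$ and $\ell$, let $\mathcal S$ be the set of tuples $(\nu,\alpha,\beta,b,a,d)$ such that:

- $(a,bd)\in\Theta$ has unstable factor $b$, with $\deg b=u$ and $\deg d=L-u$;
- $\beta$ is monic of degree $\ell$, has its zeros in $|z|<1$, and is coprime to $\alpha b$, where $\alpha\neq0$ and $\deg\alpha<\ell$;
- $b$ divides the numerator of $Q=\tilde\alpha/\tilde\beta$, and (11) holds for $F=a/(bd)$.

This set is semialgebraic. We bound its dimension by the dimension of a projection plus the largest dimension of a fiber [17].

The triple $(\nu,\alpha,\beta)$ has $2\ell+1$ real parameters. For each triple there are finitely many choices of $b$. Fix these four objects and one solution $(a^0,d^0)$. By (11), every solution $(a,d)$ satisfies

$$\beta^2\ \big|\ ad^0-a^0d.$$

The affine map $(a,d)\mapsto ad^0-a^0d$ is injective, because $a^0,d^0$ are coprime, $\deg d\le\deg d^0$, and $d(0)=1$. Its values have degree at most $2L-u$. The multiples of $\beta^2$ of such degree form a space of dimension $\max(2L-u+1-2\ell,\,0)$. Hence

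$$\dim\mathcal S\le\max(2L+2-u,\ 2\ell+1)\le2L+1.$$

The pairs $(\theta,\kappa)$ without loss lie in the images of finitely many such sets under the smooth map that sends a tuple to $((a,bd),\|Q\|_2^2)$. They therefore form a null set in $\mathbb R^{2L+2}$.

By Fubini's theorem, the section of this set is null for almost every $\kappa$. Since $J(tF,t^2\kappa)=J(F,\kappa)$ for $t>0$, any two sections are related by a linear map $(a,c)\mapsto(ta,c)$. So every section is null. ∎
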